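# CONTINUUM-NULL CHANNELS CAN RENORMALIZE SINGULAR DYNAMICS WITH FIXED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resolution-invariant model uses one set of weights at every resolution. Singular stochastic PDEs appear to forbid this. Their solutions are defined through counterterms that diverge with the cutoff and depend on how the noise is regularized, and the standard example collapses to zero when these are omitted. We prove that finitely many latent channels remove the need for counterterms. In two dimensions, every stable polynomial model $P(\Phi)_2$ is the continuum limit of the unrenormalized Langevin dynamics of one fixed coercive polynomial potential. In three dimensions, every renormalized cubic system is the continuum limit of one fixed cubic system; seven channels suffice for $\Phi^4_3$. The same coefficients work for every mollifier. The latent channels acquire diverging masses and converge to zero, while their fluctuations supply exactly the missing counterterms. Consequently, polynomial neural operators realize these solution maps at bounded cost, are consistent under every vanishing weight decay, and admit couplings that transfer across cutoffs and mollifiers. No globally Lipschitz reaction term can realize $\Phi^4_2$ in this way, whatever the number of channels.

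## 1 INTRODUCTION

Operator learning asks for weights that keep their meaning when the input is refined (Kovachki et al., 2023). For singular equations, refinement seems to change the weights themselves. Write $\mathcal L=\partial_t-\Delta$, and let $\xi_\varepsilon$ be space-time white noise mollified at scale $\varepsilon$. The dynamical $\Phi^4$ model is the limit of

$$\mathcal Lu=-u^3+c_\varepsilon u+\xi_\varepsilon ,$$

where $c_\varepsilon\to\infty$ depends on the mollifier (Da Prato & Debussche, 2003; Hairer, 2014). If $c_\varepsilon$ is held fixed in two dimensions, the solution converges to zero (Hairer et al., 2012).

Anonymous (2027) studied the effect of this divergence on learning a static Wick cubic. Weight decay can erase the cubic, and a channel that vanishes in the continuum can restore it at bounded cost. The weights of that channel must still be retuned at each cutoff. We ask whether *one fixed set of weights* can produce the *full nonlinear solution map* with no knowledge of the cutoff.

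It can. In two dimensions, consider

$$V(u,w,z)=\tfrac12u^2+\tfrac14(u^2-6w^2)^2+\tfrac32u^2z^2+4w^4+250\gamma z^6, \tag{1}$$

where $\gamma>0$ is the explicit constant (7). The solution of $\mathcal LU=-\nabla V(U)+\xi_\varepsilon$ converges to $(\Phi,0,0)$, where $\Phi$ is the dynamical $\Phi^4_2$ model. In three dimensions, consider

$$\begin{aligned}
\mathcal Lu&=\mu u-u^3+3(3w_1^2-3w_2^2+w_3^2)u+(324w_1w_2+36v_1v_2)z+\xi^u_\varepsilon,\\
\mathcal Lz&=(w_2^2-w_1^2)z-(w_1w_2+v_1v_2)u,\\
\mathcal Lw_i&=-i^2w_i^3+\xi^{w_i}_\varepsilon\qquad(i=1,2,3),\\
\mathcal Lv_j&=(w_2^2-w_1^2)v_j+\xi^{v_j}_\varepsilon\qquad(j=1,2),
\end{aligned} \tag{2}$$

with independent noises and any fixed $\mu\in\mathbb R$. Then $u$ converges to the dynamical $\Phi^4_3$ model and the other six channels converge to zero. Neither system has a cutoff-dependent coefficient, and neither limit depends on the mollifier.

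The construction makes use of the collapse. An unrenormalized channel acquires a diverging mass. It then disappears as a distribution, but its square retains most of the divergent variance. The part that is lost is an explicit function of the mass. We choose several channels with related masses so that these losses cancel.

Sections 3–5 state the results for general interactions, and Section 6 gives their consequences for learning. Appendices A–C contain the proofs.

## 2 RELATED WORK

Neural SPDEs evolve latent channels under a learned reaction term (Salvi et al., 2022). On singular equations, transfer across cutoffs improves when the renormalization constant is supplied as an input, or when Wick or renormalized features are built in (Shi et al., 2026; arXiv:2612.27907). Without counterterms, singular equations are generically expected to have no limit or a trivial one (Ryser et al., 2012; Bruned et al., 2021, Section 1). We show that the exceptions reproduce the renormalized models themselves. The mechanism draws on Pauli & Villars (1949) and Hairer et al. (2012). Appendix D explains what is taken from each.

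## 3 A DYNAMICAL LEARNING PROBLEM WITH FIXED WEIGHTS

### 3.1 NOISE, CUTOFFS, AND TARGETS

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\in\{2,3\}$, with Lebesgue measure. The noises are independent white noises on $\mathbb R\times\mathbb T^d$ with covariance $2\delta$. A *mollifier* is any $\rho\in C_c^\infty(\mathbb R^{1+d})$ with $\int\rho=1$. Set $\rho_\varepsilon(t,x)=\varepsilon^{-d-2}\rho(t/\varepsilon^2,x/\varepsilon)$ and $\xi_\varepsilon=\rho_\varepsilon*\xi$. For $y=(t,x)$ put $|y|=|t|^{1/2}+|x|$. Initial data are smooth and deterministic. Errors are measured in $\mathsf H=L^2([0,T];H^{-1}(\mathbb T^d))$.

Let $p_s$ be the Euclidean heat kernel, $p_s^{\mathbb T}$ its periodization, and $\varrho=\rho*\rho(-\,\cdot)$. For a mass $m$, define

$$G_m(t,x)=\mathbf 1_{t>0}e^{-mt}p_t(x),\qquad Q_m(t,x)=\int_{|t|}^\infty e^{-ms}p^{\mathbb T}_s(x)\,ds .$$

The stationary field $G_m*\xi_\varepsilon$ has covariance $Q_{m,\varepsilon}=Q_m*\varrho_\varepsilon$. The divergent constants are

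$$C_\varepsilon(m)=Q_{m,\varepsilon}(0),\qquad S_\varepsilon(m;m',m'')=\int_{\mathbb R^{1+d}}G_mQ_{m',\varepsilon}Q_{m'',\varepsilon}. \tag{3}$$

Abbreviate $C_\varepsilon=C_\varepsilon(1)$ and $S_\varepsilon=S_\varepsilon(1;1,1)$.

The target has $n$ channels. For $d=2$ and a polynomial $P$ on $\mathbb R^n$, it is the limit of

$$(\mathcal L+1)\Phi_\varepsilon=-\nabla\big[e^{-C_\varepsilon\Delta_u/2}P\big](\Phi_\varepsilon)+\xi_\varepsilon, \tag{4}$$

where $\Delta_u$ is the Laplacian in the channel variables. For $d=3$, a homogeneous cubic $f:\mathbb R^n\to\mathbb R^n$, and a matrix $\mathsf M$, it is the limit of

$$(\mathcal L+1)\Phi_\varepsilon=f(\Phi_\varepsilon)+(\mathsf M+C_\varepsilon\mathsf A-S_\varepsilon\mathsf B)\Phi_\varepsilon+\xi_\varepsilon, \tag{5}$$

where

$$\mathsf Au=-\tfrac12\Delta_uf(u),\qquad \mathsf Bu=\tfrac12\sum_{j,a,b}(\partial_j\partial_a\partial_bf)\,\partial_a\partial_bf_j(u).$$

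For $f(u)=-u^3$, these are $\mathsf A=3$ and $\mathsf B=18$.

In both cases $\Phi_\varepsilon$ converges in probability, up to a lifetime $\tau>0$, to a process $\Phi$ that does not depend on $\rho$ (Da Prato & Debussche, 2003; Hairer, 2014; Bruned et al., 2021). For $n=1$, one has $\tau=\infty$ almost surely if $P$ has even degree and positive leading coefficient (Tsatsoulis & Weber, 2018), or if $f=-gu^3$ with $g>0$ (Mourrat & Weber, 2017). We call these the *stable scalar targets*.

### 3.2 FIXED-WEIGHT OPERATORS

A fixed-weight operator has $n$ visible and $q-n$ latent channels. It solves

$$\mathcal LU_i=F_i(U)+\sigma_i\xi^i_\varepsilon,\qquad i=1,\dots,q, \tag{6}$$

where $\sigma_i\in\{0,1\}$, and $F$ depends on neither $\varepsilon$ nor $\rho$. The visible channels $u$ receive the noise and initial data of the target.

**Definition 3.1 (Exact realization).** Write $U\rightsquigarrow(\Phi,0)$ if, for all $T,\delta>0$,

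$$\mathbb P\big(\tau>T,\ \|U-(\Phi,0)\|_{\mathsf H}>\delta\big)\to0\qquad(\varepsilon\downarrow0),$$

where the norm is infinite if $U$ explodes by time $T$. The map $F$ *realizes* $\Phi$ if this holds for (6), for every mollifier and all smooth initial data.

## 4 A FIXED POTENTIAL REALIZES EVERY STABLE INTERACTION IN TWO DIMENSIONS

Let $d=2$ and define

$$\log\gamma=\int_0^\infty e^{-s}\Big(4\pi p_s^{\mathbb T}(0)-\frac1s\Big)ds. \tag{7}$$

A channel of mass $m$ loses a logarithmic amount of variance. If $m\to\infty$ and $\varepsilon m\to0$, then

$$C_\varepsilon(m)=C_\varepsilon-\frac1{4\pi}\log(\gamma m)+o(1). \tag{8}$$

The square of a single heavy channel therefore misses $C_\varepsilon$ by a diverging amount. Two channels with masses $m$ and $\gamma m^2$ correct this. When $\varepsilon m^2\to0$,

$$2C_\varepsilon(m)-C_\varepsilon(\gamma m^2)=C_\varepsilon+o(1). \tag{9}$$

For higher powers of $C_\varepsilon$ we use several such pairs. Let $E_j(c_1,\dots,c_J)$ be the $j$th elementary symmetric polynomial divided by $\binom Jj$. For $P$ of degree $2J$, put

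$$\widehat P(u;c_1,\dots,c_J)=\sum_{j=0}^J\frac{(-1/2)^j}{j!}E_j(c)\,\Delta_u^jP(u).$$

**Theorem 4.1 (Wick dynamics from a fixed potential).** *Let $P$ have degree $2J$, with leading homogeneous part positive off the origin. Define a polynomial on $\mathbb R^{n+2J}$ by*

$$\begin{aligned}V(u,w,z)={}&\tfrac12|u|^2+\widehat P(u;\,2w_1^2-z_1^2,\dots,2w_J^2-z_J^2)\\&+\sum_{l=1}^J\left[\frac{w_l^{2J+2}}{(2J+2)(2J+1)!!}+\frac{\gamma\,z_l^{4J+2}}{(4J+2)(4J+1)!!}\right].\end{aligned} \tag{10}$$

*Then $V\to+\infty$ at infinity, and $F=-\nabla V$, with noise in every channel, realizes the limit of (4). For $n=1$ and $P=u^4/4$, the three-channel potential (1) has the same properties.*

The analytic step is that heavy channels decouple once they are Wick ordered at their own mass. Let $H_k(x;c)=e^{-c\partial_x^2/2}x^k$. Given masses $m_i$, put $\mathbf H_\alpha(U)=\prod_iH_{\alpha_i}(U_i;C_\varepsilon(m_i))$. Call a multi-index *visible* if its latent entries vanish.

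**Proposition 4.2 (Decoupling in two dimensions).** *Let $m_i=1$ on visible channels and $m_i\to\infty$ on latent channels. Suppose*

$$(\mathcal L+m_i)U_i=\sum_{|\alpha|\le D}a^\varepsilon_{i,\alpha}\mathbf H_\alpha(U)+\xi^i_\varepsilon .$$

*For latent $i$, assume $|a^\varepsilon_{i,\alpha}|\lesssim m_i^{1-\delta}$ for some $\delta\in(0,1)$. For visible $i$, assume $a^\varepsilon_{i,\alpha}\to a_{i,\alpha}$, with $\sum_{\alpha\text{ visible}}a_{i,\alpha}u^\alpha=-\partial_iP(u)$. Then $U\rightsquigarrow(\Phi,0)$.*

Appendix A proves (8), the proposition, and the theorem.

## 5 A FIXED CUBIC SYSTEM REALIZES THREE-DIMENSIONAL DYNAMICS

In three dimensions there are two divergences to produce: $C_\varepsilon\asymp1/\varepsilon$ and $S_\varepsilon\asymp\log(1/\varepsilon)$. Put

$$\mathsf B_1=38\mathsf A^2-\mathsf B,\qquad \mathsf B_2=2\mathsf B .$$

For $u,z\in\mathbb R^n$, $w\in\mathbb R^3$ and $v\in\mathbb R^2$, consider

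$$\begin{aligned}
(\mathcal L+1)u&=\mathsf M_0u+f(u)+(3w_1^2-3w_2^2+w_3^2)\mathsf Au+(w_1w_2\mathsf B_1+v_1v_2\mathsf B_2)z+\xi^u_\varepsilon,\\
\mathcal Lz&=(w_2^2-w_1^2)z-(w_1w_2+v_1v_2)u,\\
\mathcal Lw_i&=-i^2w_i^3+\xi^{w_i}_\varepsilon,\\
\mathcal Lv_j&=(w_2^2-w_1^2)v_j+\xi^{v_j}_\varepsilon .
\end{aligned} \tag{11}$$

**Theorem 5.1 (Cubic dynamics without counterterms).** *There are absolute constants $k_1,k_2,k_3$ with the following property. For every $n$, every homogeneous cubic $f$, and every $\mathsf M$, the system (11) with*

$$\mathsf M_0=\mathsf M+k_1\mathsf A+k_2\mathsf A^2+k_3\mathsf B$$

*realizes the limit of (5). In particular, as $\mu$ ranges over $\mathbb R$, the system (2) realizes $\Phi^4_3$ with every value of the renormalized mass.*

The channels $w_i$ acquire masses of order $\varepsilon^{-1}$. Up to $o(1)$, their variances are the values at $i=1,2,3$ of a quadratic polynomial whose value at zero is the divergent part of $C_\varepsilon$. The weights $(3,-3,1)$ extrapolate to that value. The channels $v$ and $z$ acquire masses of order $\varepsilon^{-1/2}$. Feedback through $z$ then produces a logarithm at each of the two mass scales, and $\mathsf B_1,\mathsf B_2$ combine these logarithms as in (9).

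To state the decoupling step, let $F$ be any homogeneous cubic on $\mathbb R^q$. Its counterterm at masses $m_i$ is the matrix $\mathsf Z_\varepsilon$ given by

$$(\mathsf Z_\varepsilon U)_i=-\frac12\sum_aC_\varepsilon(m_a)\,\partial_a^2F_i(U)-\frac12\sum_{j,a,b}S_\varepsilon(m_j;m_a,m_b)\,(\partial_j\partial_a\partial_bF_i)\,\partial_a\partial_bF_j(U). \tag{12}$$

Here $j$ ranges over all channels and $a,b$ over the noisy ones. With no latent channels, this is the counterterm in (5).

**Proposition 5.2 (Decoupling in three dimensions).** *Let $m_i=1$ on visible channels and $m_i\gtrsim\varepsilon^{-1/2}$ on latent channels. Let the homogeneous cubics $F=F^\varepsilon$ converge, with $F^\varepsilon(u,0)\to(f(u),0)$. Let $\mathsf N_\varepsilon$ be block diagonal, with visible block tending to $\mathsf M$ and latent block $O(\log(1/\varepsilon))$. If*

$$(\mathcal L+m_i)U_i=F_i(U)+\big((\mathsf N_\varepsilon+\mathsf Z_\varepsilon)U\big)_i+\sigma_i\xi^i_\varepsilon, \tag{13}$$

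*then $U\rightsquigarrow(\Phi,0)$.*

Appendix B proves both statements.

## 6 WHAT FIXED WEIGHTS CHANGE FOR LEARNING

Fix a stable scalar target, initial data, and a horizon $T$. Define the rollout risk of (6) by

$$\mathcal R_{\varepsilon,\rho}(F)=\mathbb E\big[1\wedge\|u-\Phi\|_{\mathsf H}^2\big].$$

Parameters are *near-minimizing* if their objective exceeds its infimum by $o(1)$.

Let $q$ and $D$ be the channel count and degree of the realizing map above, and keep its noise assignment. For $\Phi^4_3$, $q=7$ and $D=3$. Consider two trainable families:

- The *full network* is $F_\theta(U)=\sum_{j\le W}a_j(v_j^\top U+b_j)^D$, with $a_j,v_j\in\mathbb R^q$, $b_j\in\mathbb R$, and $W\ge\binom{q+D}{D}$.
- The *tied network* $F_\vartheta$ is given by (10) or (11), with the couplings $\vartheta=P$ or $\vartheta=(g,\mathsf M)$ as parameters. They range over a compact set of stable scalar targets of the given degree that contains the true one.

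**Corollary 6.1 (Bounded cost and zero-shot transfer).** *Let $\lambda_\varepsilon\to0$ at any rate.*

1. *One parameter vector $\theta_*$ satisfies $\mathcal R_{\varepsilon,\rho}(F_{\theta_*})\to0$ for every $\rho$. Every near-minimizing sequence for $\mathcal R_{\varepsilon,\rho}(F_\theta)+\lambda_\varepsilon|\theta|^2$ has risk tending to zero.*
2. *Let $\widehat\vartheta_\varepsilon$ be near-minimizing for $\mathcal R_{\varepsilon,\rho}(F_\vartheta)+\lambda_\varepsilon|\vartheta|^2$. For every mollifier $\rho'$,*

$$\lim_{\varepsilon\downarrow0}\ \sup_{0<\varepsilon'\le\varepsilon}\mathcal R_{\varepsilon',\rho'}(F_{\widehat\vartheta_\varepsilon})=0 .$$

Neither the architecture nor the penalty refers to a renormalization constant. The next result shows that the usual Lipschitz activations cannot give an exact realization.

**Proposition 6.2 (Lipschitz obstruction).** *For any number of channels, no globally Lipschitz $F$ realizes the $\Phi^4_2$ model with $P=u^4/4$. This excludes fixed ReLU and GELU networks of every width and depth.*

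Appendix C proves both statements.

## 7 DISCUSSION AND CONCLUSION

The renormalized models (4) and (5) are exact continuum limits of local polynomial systems with constant, cutoff-independent coefficients. The need for diverging coefficients therefore depends on which channels a model contains.

The result has limitations. The latent channels use additional noise samples regularized like the input, such as other samples from the same data set. The coefficients satisfy exact algebraic relations and are not generic. We give no convergence rates and do not analyze training algorithms. The three-dimensional system is not a gradient flow, and whether a fixed potential can realize $\Phi^4_3$ remains open.

## REFERENCES

Anonymous. Continuum-equivalent neural operators can learn different interactions. Submitted to ICLR, 2027.

T. Appelquist and J. Carazzone. Infrared singularities and massive fields. *Phys. Rev. D*, 11, 1975.

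A. Blessing, N. Perkowski, and C. Zhu. Renormalization destroys a finite time bifurcation in the $\Phi^4_2$ equation. arXiv:2602.08460, 2026.

Y. Bruned, A. Chandra, I. Chevyrev, and M. Hairer. Renormalising SPDEs in regularity structures. *J. Eur. Math. Soc.*, 23, 2021.

Y. Bruned, M. Hairer, and L. Zambotti. Algebraic renormalisation of regularity structures. *Invent. Math.*, 215, 2019.

A. Chandra, I. Chevyrev, M. Hairer, and H. Shen. Langevin dynamic for the 2D Yang–Mills measure. *Publ. Math. IHÉS*, 136, 2022.

A. Chandra and M. Hairer. An analytic BPHZ theorem for regularity structures. arXiv:1612.08138, 2016.

G. Da Prato and A. Debussche. Strong solutions to the stochastic quantization equations. *Ann. Probab.*, 31, 2003.

*Don't worry about the future, live in the present: FNO is already a strong baseline for learning SPDEs.* arXiv:2612.27907, 2026.

M. Hairer. A theory of regularity structures. *Invent. Math.*, 198, 2014.

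M. Hairer and J. Quastel. A class of growth models rescaling to KPZ. *Forum Math. Pi*, 6, 2018.

M. Hairer, M. D. Ryser, and H. Weber. Triviality of the 2D stochastic Allen–Cahn equation. *Electron. J. Probab.*, 17, 2012.

M. Hairer and R. Steele. The BPHZ theorem for regularity structures via the spectral gap inequality. *Arch. Ration. Mech. Anal.*, 248, 2024.

N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar. Neural operator: Learning maps between function spaces with applications to PDEs. *JMLR*, 24, 2023.

J.-C. Mourrat and H. Weber. The dynamic $\Phi^4_3$ model comes down from infinity. *Comm. Math. Phys.*, 356, 2017.

W. Pauli and F. Villars. On the invariant regularization in relativistic quantum theory. *Rev. Mod. Phys.*, 21, 1949.

M. D. Ryser, N. Nigam, and P. F. Tupper. On the well-posedness of the stochastic Allen–Cahn equation in two dimensions. *J. Comput. Phys.*, 231, 2012.

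C. Salvi, M. Lemercier, and A. Gerasimovičs. Neural stochastic PDEs: Resolution-invariant learning of continuous spatiotemporal dynamics. *NeurIPS*, 2022.

D. Shi, L. Thompson, A. Han, P. Hu, J. Gao, and J. M. Hernández-Lobato. Wiener chaos expansion based neural operator for singular stochastic partial differential equations. arXiv:2603.08219, 2026.

P. Tsatsoulis and H. Weber. Spectral gap for the stochastic quantization equation on the 2-dimensional torus. *Ann. Inst. H. Poincaré Probab. Statist.*, 54, 2018.

M. Veltman. The infrared–ultraviolet connection. *Acta Phys. Polon. B*, 12, 1981.

---

Appendix A treats two dimensions directly. Appendix B treats three dimensions using three stated results from the theory of regularity structures. Throughout, $\mathcal C^s$ is the Besov–Hölder space on the torus and $\langle k\rangle=(1+|k|^2)^{1/2}$. Implicit constants may depend on $\rho$ and $T$, but not on $\varepsilon$ or the masses.

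## A TWO-DIMENSIONAL DECOUPLING AND CANCELLATION

### A.1 WICK PRODUCTS WITH HEAVY FACTORS

Take the masses of Proposition 4.2. Let $X_i$ solve $(\mathcal L+m_i)X_i=\xi^i_\varepsilon$ with $X_i(0)=U_i(0)$.

**Lemma A.1.** *For all $\kappa\in(0,1)$ and $p<\infty$, the field $\mathbf H_\alpha(X)$ converges in $L^p(\Omega\times[0,T];\mathcal C^{-\kappa})$. The limit does not depend on $\rho$, and it is zero unless $\alpha$ is visible.*

*Proof.* Fix $t>0$. With $X_i^{\rm st}=G_{m_i}*\xi_\varepsilon^i$, write $X_i(t)=\mu_i+Y_i$, where

$$\mu_i=e^{t(\Delta-m_i)}U_i(0),\qquad Y_i=X_i^{\rm st}(t)-e^{t(\Delta-m_i)}X_i^{\rm st}(0).$$

Put $\lambda_{ik}=m_i+|k|^2$. The $k$th Fourier coefficients of $X_i^{\rm st}(t)$ and $Y_i$ have variances $\lesssim1/\lambda_{ik}$, and these two variances differ by $\lesssim e^{-t\lambda_{ik}}/\lambda_{ik}$. Each coefficient converges in $L^2(\Omega)$ to a limit independent of $\rho$, which is zero for latent $i$.

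It follows that $D_i=C_\varepsilon(m_i)-\mathbb EY_i(x)^2$ converges and satisfies $|D_i|\lesssim1+|\log t|$. For latent $i$, we have $D_i\to0$ and $\mu_i\to0$ in $C^1$. By the identity

$$H_k(\mu_i+Y_i;C_\varepsilon(m_i))=\sum_j\binom kjH_{k-j}(\mu_i;D_i)\,H_j(Y_i;\mathbb EY_i^2),$$

it remains to treat the Gaussian Wick products ${:}Y^\alpha{:}$.

Let $N=|\alpha|$, and expand $(1-\Delta)^{-\kappa/4}{:}Y^\alpha{:}(x)$ in Wick products of Fourier coefficients. Two terms are orthogonal unless their frequencies agree up to permutation. The second moment of any subsum is thus bounded by a constant times the corresponding part of

$$\sum_{k_1,\dots,k_N\in\mathbb Z^2}\langle k_1+\dots+k_N\rangle^{-\kappa}\prod_j\langle k_j\rangle^{-2}.$$

This series is finite by the Young and Hölder inequalities, since $\langle\cdot\rangle^{-2}\in\ell^r$ for every $r>1$. Each term of the expansion converges in $L^2(\Omega)$, to zero if it has a latent factor. Hence so does the sum.

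Spatial stationarity, hypercontractivity, and the embedding $W^{-\kappa/2,p}\subset\mathcal C^{-\kappa}$ for large $p$ give convergence in $L^p(\Omega;\mathcal C^{-\kappa})$. All bounds are at most a power of $1+|\log t|$, so dominated convergence in $t$ finishes the proof. □

### A.2 DECOUPLING

*Proof of Proposition 4.2.* Choose $\kappa,p$ with $\beta:=3\kappa/2+1/p<\delta$. The heat semigroup maps $\mathcal C^{-\kappa}$ to $\mathcal C^{2\kappa}$ with norm $\lesssim t^{-3\kappa/2}$. Hölder's inequality then gives, for $m\ge1$,

$$\Big\|\int_0^te^{(t-s)(\Delta-m)}g(s)\,ds\Big\|_{\mathcal C^{2\kappa}}\lesssim m^{\beta-1}\|g\|_{L^p([0,t];\mathcal C^{-\kappa})}. \tag{A.1}$$

The remainder $r=U-X$ starts at zero and solves

$$(\mathcal L+m_i)r_i=\mathcal N_i^\varepsilon(r):=\sum_\alpha a^\varepsilon_{i,\alpha}\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}r^{\alpha'}\,\mathbf H_{\alpha-\alpha'}(X).$$

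Multiplication is bounded from $\mathcal C^{2\kappa}\times\mathcal C^{-\kappa}$ to $\mathcal C^{-\kappa}$. Put $\omega=\sum_{|\alpha|\le D}\|\mathbf H_\alpha(X)\|_{\mathcal C^{-\kappa}}$. By Lemma A.1, $\omega$ is bounded in $L^p[0,T]$ in probability.

Let $\bar r$ have zero latent components, and let its visible components solve the same equation with coefficients and Wick products replaced by their limits. Only visible multi-indices then contribute. This is the Da Prato–Debussche equation defining $\Phi$. Thus $(\Phi,0)=\lim X+\bar r$, and $\bar r\in C([0,T];\mathcal C^{2\kappa})$ on $\{\tau>T\}$.

Work on that event, until $e(t)=\|r(t)-\bar r(t)\|_{\mathcal C^{2\kappa}}$ first reaches one. By (A.1), each latent remainder is $O_{\mathbb P}(m_i^{\beta-\delta})=o_{\mathbb P}(1)$. For visible $i$, Lemma A.1 shows that $\mathcal N_i^\varepsilon(\bar r)$ converges in $L^p([0,T];\mathcal C^{-\kappa})$, in probability, to the forcing of $\bar r_i$. Moreover,

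$$\|\mathcal N_i^\varepsilon(r)-\mathcal N_i^\varepsilon(\bar r)\|_{\mathcal C^{-\kappa}}\le O_{\mathbb P}(1)\,\omega\,e .$$

Another application of (A.1) gives

$$e(t)^p\le o_{\mathbb P}(1)+O_{\mathbb P}(1)\int_0^t\omega(s)^pe(s)^p\,ds .$$

By Gronwall's lemma, $\sup e\to0$ in probability. With probability tending to one, the stopping time is not reached and $U$ does not explode. Together with the convergence of $X$, this proves the claim. □

### A.3 THE POTENTIAL

*Proof of (8).* We have

$$(Q_1-Q_m)(t,x)=\int_{|t|}^\infty(e^{-s}-e^{-ms})p_s^{\mathbb T}(x)\,ds .$$

Use $0\le e^{-s}-e^{-ms}\le mse^{-s}$, $p_s^{\mathbb T}\lesssim1+1/s$, and $|\nabla p_s^{\mathbb T}|\lesssim s^{-3/2}$. For $|y|\le1$, this function is then within $O(m|y|)$ of its value at zero, so mollification changes that value by $O(\varepsilon m)$. Since $p_s^{\mathbb T}(0)-1/(4\pi s)$ is bounded, Frullani's integral shows that the value at zero is $(4\pi)^{-1}\log(\gamma m)+O(1/m)$. □

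*Proof of Theorem 4.1.* After the substitution in (10), every monomial of $\widehat P-P$ has total degree at most $2J$ and degree at most $2J-2$ in $u$. Young's inequality gives

$$\widehat P\ge c|u|^{2J}-c'(1+|w|^{2J}+|z|^{2J})$$

with $c>0$. The last line of (10) dominates the negative term, so $V$ is coercive.

Write $C=C_\varepsilon\asymp\log(1/\varepsilon)$. Assign the mass $m=C^J$ to each $w_l$ and $\tilde m=\gamma C^{2J}$ to each $z_l$. Below, $H_2$ is taken at the variance of its own channel. By (9),

$$\delta_l:=2w_l^2-z_l^2-C=2H_2(w_l)-H_2(z_l)+b_\varepsilon,\qquad b_\varepsilon\to0. \tag{A.2}$$

We also have

$$\widehat P(u;C+\delta_1,\dots,C+\delta_J)=\sum_j\frac{(-1/2)^j}{j!}E_j(\delta)\,e^{-C\Delta_u/2}\Delta_u^jP(u).$$

Indeed, both sides are symmetric and affine in each $\delta_l$, and they agree when all $\delta_l$ are equal.

The operator $e^{-C\Delta_u/2}$ sends $u^\alpha$ to $\mathbf H_\alpha(u)$, and distinct $\delta_l$ involve distinct channels. So the $\widehat P$ term of $V$ has convergent coefficients in the basis $\mathbf H_\alpha$, and its visible coefficients tend to those of $P$. Since $\partial_xH_k=kH_{k-1}$, the corresponding statement holds for its gradient. This verifies the visible hypothesis of Proposition 4.2 and contributes bounded coefficients to the latent equations.

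For the self-interactions,

$$\frac{x^{2k+1}}{(2k+1)!!}=c^kx+\sum_{j=1}^ka_{kj}\,c^{k-j}H_{2j+1}(x;c),$$

with numerical constants $a_{kj}$. By (8), both latent variances equal $C+O(\log C)$. Add $mw_l$ to both sides of the $w_l$ equation, and $\tilde mz_l$ to both sides of the $z_l$ equation. The coefficients on the right are then $O(C^{J-1}\log C)$ and $O(C^{2J-1}\log C)$, respectively. Proposition 4.2 applies with $\delta=1/(4J)$.

The potential (1) is coercive, being a sum of squares that dominates $u^2/2+4w^4+250\gamma z^6$. Its forces are

$$\begin{aligned}
-\partial_uV&=-u-H_3(u;C)+3u(2w^2-z^2-C),\\
-\partial_wV&=6u^2w-52w^3,\\
-\partial_zV&=-3u^2z-1500\gamma z^5 .
\end{aligned}$$

Take $m=150C$ and $\tilde m=\gamma m^2$, so that (A.2) holds again. In the basis $\mathbf H_\alpha$, the linear coefficients of the latent forces are

$$6C-156C_\varepsilon(m)=-m+O(\log C),\qquad -3C-22500\gamma\,C_\varepsilon(\tilde m)^2=-\tilde m+O(C\log C).$$

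The other coefficients are $O(1)$ for $w$ and $O(C)$ for $z$. Proposition 4.2 applies with $\delta=1/4$. □

## B THREE-DIMENSIONAL DECOUPLING AND CANCELLATION

### B.1 INPUTS FROM REGULARITY STRUCTURES

Fix $\kappa=1/100$ and $\eta=-3/5$. Use the regularity structure of Bruned et al. (2019) for cubic systems, with noises of degree $-5/2-\kappa$ and one kernel of order $2-\kappa$ per channel. Its negative trees are those of $\Phi^4_3$ with channel labels. Every tree other than a noise has degree at least $-3/2-6\kappa>-5/2$, as the BPHZ theorem requires. Let $\mathcal D$ be the space $\mathcal D^{11/10,\eta}$ of singular modelled distributions of Hairer (2014).

Call a family of Green's functions $K_i+R_i$, vanishing for $t<0$, *bounded* if the following hold uniformly over the family:

- $K_i$ is supported in $|y|\le1$, annihilates polynomials up to a fixed high degree, and satisfies $|\partial^kK_i(y)|\lesssim_k|y|^{-3-\kappa-|k|}$. Here $|k|$ is the parabolic degree.
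- $R_i$ is bounded in the Schwartz space.

We use three known results.

**(R1) Model bounds** (Chandra & Hairer, 2016; Hairer & Steele, 2024, Theorem 2.33). For fixed kernels, the BPHZ models of $\xi_\varepsilon$ converge in every moment to a limit independent of $\rho$. On compact sets, their norms have moments bounded uniformly in $\varepsilon$ and over bounded families of kernels.

The uniformity also follows from the statement for fixed kernels. Each tested tree is multilinear in the kernels on its edges. One gives the edges distinct labels and applies the uniform boundedness principle, with noise degree $-5/2-\kappa/2$. Hairer (2014, Theorem 10.7) then bounds the model norms.

**(R2) Fixed-point estimate** (Hairer, 2014, Proposition 6.12 and Section 7). Let $\mathcal P_i$ be abstract integration against $K_i+R_i$. Let $\mathbf X_i$ be the lift of the stationary field $(K_i+R_i)*\sigma_i\xi^i_\varepsilon$. For a polynomial map $\Gamma$ of degree at most three and function-like $\mathbf r\in\mathcal D$, put

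$$\mathcal M_\Gamma(\mathbf r)_i=\mathcal P_i\big[\mathbf 1_{t>0}\Gamma_i(\mathbf X+\mathbf r)\big].$$

There is $\zeta>0$ such that, on the time interval $[0,t]$ with $t\le1$,

$$\|\mathcal M_\Gamma(\mathbf r)-\mathcal M_{\Gamma'}(\mathbf r')\|_{\mathcal D}\lesssim t^\zeta\big(|\Gamma-\Gamma'|+\|\mathbf r-\mathbf r'\|_{\mathcal D}\big).$$

Here $|\Gamma|$ is a norm on coefficients. The constant depends only on bounds for the kernels, the model, $\mathbf X$, $\mathbf r$, $\mathbf r'$, $\Gamma$ and $\Gamma'$. The equation $\mathbf r=\mathcal M_\Gamma(\mathbf r)+\varphi$, with $\varphi$ the linear evolution of the initial datum, is locally solvable and can be restarted. For fixed kernels, its solution is continuous in the model, $\Gamma$ and $\varphi$ before its lifetime.

**(R3) Renormalized equation** (Bruned et al., 2021; for one channel, Hairer, 2014, Section 9.4). For the BPHZ model, the reconstruction of $\mathbf X+\mathbf r$ is the classical solution of the equation in which the counterterm (12) of $\Gamma$ is added to $\Gamma$. Its constants are computed as in (3), with $K_i$ in place of $G_{m_i}$ and $2K_i*K_i(-\,\cdot)$ in place of $Q_{m_i}$.

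### B.2 DECOUPLING

*Proof of Proposition 5.2.* We give up $\kappa$ of smoothing in each heavy kernel in exchange for a small factor, and move that factor into the nonlinearity.

*Kernels.* Parabolic scaling of $G_1$ gives, for all $j,k$ and $m\ge1$,

$$|\partial^kG_m(y)|\lesssim|y|^{-3-|k|}(1+m|y|^2)^{-j}. \tag{B.1}$$

Let $\chi$ be smooth, supported in $|y|<1$, and equal to one near zero. Let $\psi_k$ be fixed smooth functions, supported in $\{t>0,\ |y|<1\}$, dual to the monomials that must be annihilated. Put

$$K_m=\chi G_m-\sum_k\Big(\int y^k\chi G_m\Big)\psi_k,\qquad R_m=G_m-K_m .$$

Since $\int G_m=1/m$, (B.1) shows that $mR_m$ is bounded in the Schwartz space.

Let $h=\varepsilon^{\kappa/4}$. Let $\Lambda$ be diagonal, with entries $\Lambda_i=1$ on visible channels and $\Lambda_i=h$ on latent channels. For latent $i$ we have $h^{-1}\lesssim m_i^{\kappa/2}$. Since $m^{\kappa/2}(1+m|y|^2)^{-1}\le|y|^{-\kappa}$, the rescaled Green's functions $\Lambda_i^{-1}G_{m_i}$ form a bounded family. By (R1), their models are bounded in probability. So is $\mathbf X$, whose polynomial part is the jet of a Gaussian field with uniformly smooth covariance.

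*Constants.* Let $\mathsf Z^K_\varepsilon$ be (12) computed from the kernels $K_{m_i}$. On the unit ball, $Q_m-2K_m*K_m(-\,\cdot)$ is smooth and $O(1/m)$, and $|Q_{m,\varepsilon}|\lesssim|y|^{-1}$. The integrands defining the two versions of $S_\varepsilon$ therefore differ by $O(|y|^{-4})$ there. This is integrable in parabolic dimension five. Outside the ball the integrand is bounded by a constant times

$$G_1(y)\big(1+\operatorname{dist}(y,\{0\}\times2\pi\mathbb Z^3)^{-2}\big),$$

which is also integrable.

By dominated convergence, the difference between the two versions of each constant converges to a limit independent of $\rho$. That limit is zero whenever a latent mass is involved.

Put $\mathsf N'_\varepsilon=\mathsf N_\varepsilon+\mathsf Z_\varepsilon-\mathsf Z_\varepsilon^K$. Its latent block is $O(\log(1/\varepsilon))$ and its off-diagonal blocks are bounded. Its visible block has the same limit $\mathsf M'$ as it would without latent channels. By (R3) applied to (5), $\Phi$ is the BPHZ solution with kernel $K_1$ and nonlinearity $f(u)+\mathsf M'u$.

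*Rescaling.* Write $U=\Lambda\widetilde U$, and let $\Pi$ be the projection onto the visible channels. Define

$$\Gamma^h(\widetilde U)=F(\Lambda\widetilde U)+\mathsf N'_\varepsilon\Lambda\widetilde U,\qquad \Gamma^0(\widetilde U)=F(\Pi\widetilde U)+\mathsf N'_\varepsilon\Pi\widetilde U .$$

Both have bounded coefficients, and $|\Gamma^h-\Gamma^0|\lesssim h\log(1/\varepsilon)\to0$.

In the counterterm of $\Gamma^h$ for the rescaled kernels, each derivative $\partial_a$ contributes $\Lambda_a$ and each kernel of channel $a$ contributes $\Lambda_a^{-1}$. These factors cancel in both sums of (12), leaving $\mathsf Z_\varepsilon^KU$. By (R3), equation (13) is therefore the reconstruction of

$$\mathbf r=\mathcal M_{\Gamma^h}(\mathbf r)+\varphi,\qquad \varphi_i=\Lambda_i^{-1}e^{t(\Delta-m_i)}\big(U_i(0)-X_i(0)\big),$$

where now $X_i=G_{m_i}*\sigma_i\xi_\varepsilon^i$ and $U=X+\Lambda r$.

The Fourier variances of $X_i(0)$ are $\lesssim\langle k\rangle^{-2}$, so $X_i(0)$ is bounded in $\mathcal C^{\eta+\kappa}$ in probability. Also $|\partial_t^j(\Lambda_i^{-1}e^{-m_it})|\lesssim t^{-j-\kappa/2}$. Hence $|\partial^k\varphi_i|\le O_{\mathbb P}(1)\,t^{(\eta-|k|)/2}$, and $\varphi$ is bounded in $\mathcal D$ in probability.

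*Comparison.* Let $\mathbf r^0$ solve the same equation, in the same model, with $\Gamma^0$ in place of $\Gamma^h$. Its visible equations are closed and use only the visible noises and the fixed kernel $G_1$. By (R1) and (R2), on $\{\tau>T\}$ their solution is bounded in $\mathcal D$ on $[0,T]$ in probability, and the visible part of $X+r^0$ converges to $\Phi$. The latent components of $\mathbf r^0$ are given explicitly in terms of the visible ones, so they are bounded too.

Outside an event of arbitrarily small probability, all these bounds are deterministic. By (R2), on a short interval the fixed-point map for $\Gamma^h$ is a contraction of the unit ball around $\mathbf r^0$. Its fixed point lies within $O(|\Gamma^h-\Gamma^0|)$ of $\mathbf r^0$.

On restarting at time $t_0>0$, the new datum is $e^{(t-t_0)(\Delta-m_i)}r_i(t_0)$. This depends linearly and boundedly on $r_i(t_0)\in L^\infty$, uniformly in $m_i$. A number of steps depending only on the bounds therefore reaches time $T$, and gives

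$$\|r(t)-r^0(t)\|_\infty\lesssim t^{\eta/2}\,h\log(1/\varepsilon),\qquad 0<t\le T.$$

Since $t^{\eta/2}$ is square integrable, $u\to\Phi$ in $\mathsf H$. For latent $i$, we have $U_i=X_i+hr_i$, where $hr_i\to0$ in $\mathsf H$ and

$$\mathbb E\|X_i\|_{\mathsf H}^2\lesssim\sum_k\frac{\langle k\rangle^{-2}}{m_i+|k|^2}\to0. \qquad\square$$

### B.3 THE CONSTANTS AT LARGE MASS

**Lemma B.1.** *There are constants $A_\rho>0$, $b_\rho$, $c_\rho$ depending on $\rho$, and constants $c,c_1,c_2$ and a function $\phi$ independent of $\rho$, with the following properties. Put $\ell_\varepsilon=c\log\varepsilon^{-2}+c_\rho$. Then*

$$C_\varepsilon=A_\rho/\varepsilon+c_1+o(1),\qquad S_\varepsilon=\ell_\varepsilon+c_2+o(1).$$

*If $m\to\infty$ and $m=O(1/\varepsilon)$, then*

$$C_\varepsilon(m)=\frac{A_\rho}\varepsilon-\frac{\sqrt m}{4\pi}+b_\rho\,\varepsilon m+o(1). \tag{B.2}$$

*If $m,m',m''\ge1$ have maximum $M\to\infty$, with $M=O(1/\varepsilon)$ and $(m,m',m'')/M\to\mu$, then*

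$$S_\varepsilon(m;m',m'')=\ell_\varepsilon-c\log M+\phi(\mu)+o(1). \tag{B.3}$$

*Proof.* A bar denotes the quantity formed with $p_s$ in place of $p_s^{\mathbb T}$. The domination used in Appendix B.2 shows that this replacement changes each constant by a convergent amount independent of $\rho$. The amount tends to zero if a mass diverges. It suffices to treat the barred quantities.

Let $d_s(y)=p_s(0)-\mathbf 1_{s>|t|}p_s(x)$. Then $0\le d_s(y)\lesssim s^{-3/2}\min(1,|y|^2/s)$, and

$$\begin{aligned}\bar Q_m(y)-\bar Q_0(y)&=-\int_0^\infty(1-e^{-ms})p_s(0)\,ds+\int_0^\infty(1-e^{-ms})d_s(y)\,ds\\&=-\frac{\sqrt m}{4\pi}+m\int_0^\infty s\,d_s(y)\,ds+O(m^{3/2}|y|^2).\end{aligned}$$

The function $\bar Q_0$ is parabolically homogeneous of degree $-1$, and the last integral is homogeneous of degree $1$. Integrating against $\varrho_\varepsilon$ gives both statements about the variance, since $\varepsilon^2m^{3/2}\to0$. Here $A_\rho=\int\bar Q_0\varrho=2\|G_0*\rho\|_{L^2}^2>0$.

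With $\bar\varepsilon=\varepsilon\sqrt M\to0$, scaling gives

$$\bar S_\varepsilon(m;m',m'')=\bar S_{\bar\varepsilon}(m/M;\,m'/M,\,m''/M).$$

Subtract $I(\bar\varepsilon)=\int_{|y|\le1}G_0\bar Q_{0,\bar\varepsilon}^2$. For masses $a\le1$,

$$|G_a-G_0|\lesssim|y|^{-1},\qquad|\bar Q_{a,\bar\varepsilon}-\bar Q_{0,\bar\varepsilon}|\lesssim1,\qquad|\bar Q_{a,\bar\varepsilon}|\lesssim|y|^{-1}.$$

So the difference of integrands is $O(|y|^{-4})$ on the unit ball. Outside the ball, one of the three factors has mass one and decays rapidly. By dominated convergence, the difference tends to a limit $\phi(\mu)$ independent of $\rho$.

Finally, $I(\bar\varepsilon)=\int_{|y|\le1/\bar\varepsilon}G_0\bar Q_{0,1}^2$. At infinity, $\bar Q_{0,1}=\bar Q_0+O(|y|^{-2})$, and $G_0\bar Q_0^2$ is homogeneous of degree $-5$. Hence $I(\bar\varepsilon)=c\log\bar\varepsilon^{-2}+c_\rho+o(1)$. This proves (B.3). The same argument with $M=1$ gives the formula for $S_\varepsilon$. □

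### B.4 CANCELLATION

*Proof of Theorem 5.1.* Fix $\rho$ and put $\nu=(3A_\rho/\varepsilon)^{1/2}$. Assign the mass $m_i$ to $w_i$, and the mass $m_*$ to $v$ and $z$, where

$$\sqrt{m_i}=i\nu-\frac{3i^2}{8\pi},\qquad m_*=\frac\nu{4\pi}.$$

These masses are used only in the analysis. By (B.2),

$$C_\varepsilon(m_i)=\frac{A_\rho}\varepsilon-\frac{i\nu}{4\pi}+i^2\Big(\frac3{32\pi^2}+3A_\rho b_\rho\Big)+o(1). \tag{B.4}$$

The weights $(\alpha_1,\alpha_2,\alpha_3)=(3,-3,1)$ satisfy $\sum\alpha_i=1$ and $\sum i\alpha_i=\sum i^2\alpha_i=0$. Therefore

$$C_\varepsilon-\sum_i\alpha_iC_\varepsilon(m_i)\to c_1. \tag{B.5}$$

Let $F$ be the cubic part of (11), and define matrices $\mathsf D^{ab}$ by $\mathsf D^{ab}U=\partial_a\partial_bF(U)$. Formula (12) becomes

$$\mathsf Z_\varepsilon=-\tfrac12\sum_aC_\varepsilon(m_a)\mathsf D^{aa}-\tfrac12\sum_{a,b}\mathsf D^{ab}\,\operatorname{diag}_j\big(S_\varepsilon(m_j;m_a,m_b)\big)\,\mathsf D^{ab},$$

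where $a,b$ range over the components of $u,w,v$. The possible pairs are as follows.

- Two components of $u$ give the counterterm $C_\varepsilon\mathsf A-S_\varepsilon\mathsf B$ of the target.
- Pairs of types $(u,w)$, $(u,v)$ and $(w,v)$ give matrices that send $w$ into $(u,z)$, $v$ into $z$, and $w$ into $v$, respectively. Their products in the second sum vanish.
- The pair $(w_i,w_i)$ gives a block-diagonal matrix. It acts as $2\alpha_i\mathsf A$ on $u$ and as $-6i^2$ on $w_i$. On $v$ and $z$ it acts as $-2,2,0$ for $i=1,2,3$.
- The pair $(w_1,w_2)$ sends $(u,z)$ to $(\mathsf B_1z,-u)$, and $(v_1,v_2)$ sends $(u,z)$ to $(\mathsf B_2z,-u)$. Each occurs in two orders.
- All other pairs give zero.

Thus $\mathsf Z_\varepsilon$ is block diagonal. By (B.3) and (B.4), its latent blocks are

$$\begin{aligned}\mathsf Z^{w_i}_\varepsilon&=3i^2C_\varepsilon(m_i)+O(\log\tfrac1\varepsilon)=m_i+O(\log\tfrac1\varepsilon),\\ \mathsf Z^v_\varepsilon,\ \mathsf Z^z_\varepsilon&=C_\varepsilon(m_1)-C_\varepsilon(m_2)+O(\log\tfrac1\varepsilon)=m_*+O(\log\tfrac1\varepsilon).\end{aligned} \tag{B.6}$$

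Its visible block is

$$\begin{aligned}\mathsf Z^u_\varepsilon={}&\Big[C_\varepsilon-\sum_i\alpha_iC_\varepsilon(m_i)\Big]\mathsf A-S_\varepsilon\mathsf B-2\sum_i\alpha_i^2S_\varepsilon(1;m_i,m_i)\,\mathsf A^2\\&+S_\varepsilon(m_*;m_1,m_2)\,\mathsf B_1+S_\varepsilon(m_*;m_*,m_*)\,\mathsf B_2 .\end{aligned}$$

Apply Lemma B.1, and ignore terms that converge to absolute constants. Then $S_\varepsilon$ equals $\ell_\varepsilon$. Each $S_\varepsilon(\cdots)$ containing a mass $m_i$ equals $\ell_\varepsilon-2c\log\nu$, and the last one equals $\ell_\varepsilon-c\log\nu$. Since $2\sum\alpha_i^2=38$, the divergent part of $\mathsf Z_\varepsilon^u$ is

$$\ell_\varepsilon\big(-\mathsf B-38\mathsf A^2+\mathsf B_1+\mathsf B_2\big)-c\log\nu\,\big(2(\mathsf B_1-38\mathsf A^2)+\mathsf B_2\big).$$

Both brackets vanish by the choice of $\mathsf B_1$ and $\mathsf B_2$. With (B.5), this gives

$$\mathsf Z^u_\varepsilon\to k_1\mathsf A+k_2\mathsf A^2+k_3\mathsf B$$

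for absolute constants $k_1,k_2,k_3$.

Now add its mass term to both sides of each latent equation in (11). The result is (13). The visible block of $\mathsf N_\varepsilon$ is $\mathsf M_0-\mathsf Z^u_\varepsilon\to\mathsf M$, and its latent block is $O(\log(1/\varepsilon))$ by (B.6). Proposition 5.2 applies.

For $f=-u^3$ we have $\mathsf B_1=324$ and $\mathsf B_2=36$, which gives (2) with $\mu=\mathsf M_0-1$. □

## C LEARNING LIMITS AND THE LIPSCHITZ OBSTRUCTION

*Proof of Corollary 6.1.* The $D$th powers of affine functions span the polynomials of degree at most $D$ on $\mathbb R^q$, a space of dimension $\binom{q+D}D$. So the realizing map equals $F_{\theta_*}$ for a fixed $\theta_*$. Its objective tends to zero, and hence so does that of every near-minimizing sequence. This proves part 1.

For part 2, Propositions 4.2 and 5.2 allow convergent coefficients. The proofs of both theorems therefore apply when the couplings vary with $\varepsilon$ and converge. Thus, whenever $\vartheta_k\to\vartheta$ and $\varepsilon_k\to0$,

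$$\mathcal R_{\varepsilon_k,\rho}(F_{\vartheta_k})\to\mathcal R(\vartheta):=\mathbb E\big[1\wedge\|\Phi^\vartheta-\Phi\|_{\mathsf H}^2\big]$$

for every $\rho$, where $\Phi^\vartheta$ is the target with couplings $\vartheta$.

Take any $\varepsilon_k'\le\varepsilon_k\to0$. By compactness, every subsequence has a further subsequence along which $\widehat\vartheta_{\varepsilon_k}$ converges to some $\vartheta$. Comparison with the true couplings shows that the training risk tends to zero, so $\mathcal R(\vartheta)=0$. The risk at $(\varepsilon_k',\rho')$ has the same limit. □

*Proof of Proposition 6.2.* Suppose that a Lipschitz $F$ realizes $\Phi$, and take zero initial data. Add a constant $h$ to the visible noise on $[-1,T+1]$. This is a Cameron–Martin shift, so convergence in probability persists. The new limit is the solution $\Phi^h$ with additional forcing $h$. Gronwall's lemma for (6) gives a deterministic $\Lambda$, independent of $\varepsilon$, and hence

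$$\|\Phi^h-\Phi^0\|_{\mathsf H}\le\Lambda|h|\quad\text{almost surely}. \tag{C.1}$$

Let $X$ be the stationary linear solution. The process $\Phi^h$ is a continuous function of

$$(X,{:}X^2{:},{:}X^3{:})\in C([0,T];\mathcal C^{-\kappa})^3 .$$

The support of this triple contains $(0,-R,0)$ for every $R\ge0$ (Tsatsoulis & Weber, 2018, Section 6). So (C.1) holds at that point, where $\Phi^h$ solves

$$\dot r=(3R-1)r-r^3+h,\qquad r(0)=0.$$

Dividing by $h$ and letting $h\to0$ gives $\big\|\int_0^te^{(3R-1)s}ds\big\|_{\mathsf H}\le\Lambda$. This fails for large $R$. □

## D CLOSEST RELATED WORK

Anonymous (2027) introduced continuum-null channels as a way to lower realization cost, and that idea is our starting point. Their target is a static two-dimensional cubic, and their null channel has the cutoff-dependent weight $1/(5C_\varepsilon)$. Their lower bounds concern pointwise networks and are consistent with Corollary 6.1.

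Hairer et al. (2012) showed that an unrenormalized cubic generates a diverging mass. They proved triviality by Wick ordering at that mass, and Appendix A extends their argument to coupled channels. Here the heavy channels also act on a surviving one, which requires their variances to accuracy $o(1)$ and, in three dimensions, their second-order divergences.

The conditions on $(3,-3,1)$ are of the type used by Pauli & Villars (1949), and (9) is a Richardson extrapolation. In their scheme the regulator masses are external parameters sent to infinity, and the mass counterterm remains. In (10) and (11), the dynamics generates the masses and no counterterm remains. Cancelling a mass divergence through relations among couplings was proposed at one loop by Veltman (1981).

Propositions 4.2 and 5.2 are nonperturbative, dynamical versions of the decoupling principle of Appelquist & Carazzone (1975). Trading regularity for a small parameter, as in Appendix B.2, is familiar from weak universality (Hairer & Quastel, 2018). The instability behind Proposition 6.2 comes from the support theorem of Tsatsoulis & Weber (2018); compare Blessing et al. (2026).

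Some singular equations need no diverging counterterm because of their own structure. Examples are harmonic nonlinearities in two dimensions and the two-dimensional Yang–Mills dynamics (Chandra et al., 2022). We know of no earlier system with fixed coefficients whose continuum limit is $\Phi^4_2$ or $\Phi^4_3$.
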